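# How close to minimax is Stein's covariance estimator for complex normal data?

Claude

*Autonomous unpublished manuscript*

## Summary

For real normal data, Stein's isotonized covariance estimator can be worse than the sample covariance matrix when the population eigenvalues are moderately separated. We show that for complex normal data this defect disappears in large samples. Under entropy loss, for every $\gamma>1$ and every sufficiently large sample size $n$, the same estimator dominates the sample covariance matrix in all dimensions $2\le p\le n/\gamma$. Uniformly in this range, its worst-case improvement is a fraction $1-o(1)$ of that of a minimax estimator. This cannot be strengthened to minimaxity, which fails for all $n\ge p\ge2$. For fixed $p$, the maximum risk exceeds the minimax risk by an amount of exact order $(n\log n)^{-2}$.

*Some key words:* Complex Wishart distribution; Covariance estimation; Isotonic regression; Minimax risk; Stein's estimator; Unbiased estimator of risk.

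## 1. Introduction

The eigenvalues of a sample covariance matrix are more dispersed than those of the population. Stein (1975, 1986) corrected them by approximately minimizing an unbiased estimator of risk, and then restored their signs and order by pooling. The resulting estimator does very well in simulations (Lin & Perlman, 1985; Naul et al., 2016). However, the classical domination theorems concern rules that shrink much less (James & Stein, 1961; Dey & Srinivasan, 1985). Haff (1991) studied a related order-constrained rule, Sheena & Takemura (1992) showed the benefit of preserving order, and Ledoit & Wolf (2018) related Stein's formula to the optimal shrinkage in high dimensions.

Rajaratnam & Vincenzi (2016) found three regimes in the unbiased estimator of risk of Stein's estimator. There is a small gain over maximum likelihood when the eigenvalues are far apart, a large gain when they are pooled, and a loss in between. We ask whether this intermediate loss is inherent in Stein's construction.

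The complex normal model, which is standard in signal processing and spectral analysis, shows that it is not. Unbiased estimators of risk and improved covariance estimators are available for this model (Svensson & Lundberg, 2004; Konno, 2007), and Stein's recipe gives exactly the same function of the sample eigenvalues as for real data. We prove that, for large $n$ with $p/n$ bounded away from one, it dominates the maximum likelihood estimator and is nearly minimax. No condition is placed on the population covariance matrix. We also prove that it is never exactly minimax, and find the order of the shortfall for fixed $p$. We know of no earlier domination theorem for Stein's isotonized estimator in this model.

A pointwise comparison of unbiased estimators of risk cannot establish domination here; see § 4·1. Instead, we identify Stein's coefficients as the diagonal of a matrix with known spectrum. For complex data this produces cancellations of second and third order in the risk, and we show that they survive pooling. All proofs are in the Appendix.

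## 2. Preliminaries

Unless real data are mentioned, $X_1,\ldots,X_n$ are independent circular complex normal $p$-vectors with mean zero and positive-definite covariance $\Sigma$, and $n\ge p\ge2$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_p$. The matrix $S=\sum_iX_iX_i^*$ has eigenvalues $l_1>\cdots>l_p$ and eigenvectors $U=(u_1,\ldots,u_p)$. Put
$$W=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad s_j=\log l_j,\qquad g_k=s_k-s_{k+1},\qquad \partial_j=\partial/\partial s_j .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten norms. Positive constants $c$ and $C$ may change from line to line, and are absolute unless stated otherwise.

We consider estimators $\hat\Sigma=\sum_jl_j\psi_j(l)u_ju_j^*$ under the loss $\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p$. Stein's raw estimator has $\psi_j=1/\alpha_j$, where
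$$\alpha_j=n-p+1+2\sum_{k\ne j}\frac{l_j}{l_j-l_k}=n+b_j,\qquad b_j=\sum_{k\ne j}\coth\frac{s_j-s_k}2. \tag{1}$$
Let $w_j=l_ju_j^*\Sigma^{-1}u_j$ and $a_j=E(w_j\mid l)$. The $w_j$ are the diagonal entries of a Hermitian matrix with the same eigenvalues as $W$. The first part of the following lemma is a form of the Stein–Haff identity. The second is the ordering that underlies the result of Sheena & Takemura (1992).

**Lemma 1.** (i) *Let $\phi(s,U)$ be locally Lipschitz in $s$, with $|\phi|\le P(1+\max_kg_k^{-1})$ and $|\partial_j\phi|\le P(1+\max_kg_k^{-2})$, where $P$ is a polynomial in $\operatorname{tr}W$. Then*
$$E\{(\alpha_j-w_j)\phi\}=-E(\partial_j\phi). \tag{2}$$
(ii) *The ratios $a_j/l_j$ are nondecreasing in $j$.*

With $c_{p,n}=p+E\log\det W$, the risk is therefore
$$E\sum_j(a_j\psi_j-\log\psi_j)-c_{p,n}=E(F),\qquad F=\sum_j(\alpha_j\psi_j+\partial_j\psi_j-\log\psi_j)-c_{p,n}, \tag{3}$$
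whenever (2) applies to the $\psi_j$. The maximum likelihood estimator $S/n$ has risk $R^{\rm ml}=p+p\log n-c_{p,n}$. Let $m_j=p+1-2j$ and $\nu_j=n+m_j$. The minimax risk is $R^{\rm mm}=p+\sum_j\log\nu_j-c_{p,n}$ (James & Stein, 1961; Konno, 2007), so
$$R^{\rm ml}-R^{\rm mm}=-\frac12\sum_j\log\Big(1-\frac{m_j^2}{n^2}\Big)\ge\frac{|m|^2}{2n^2}\ge\frac{p^3}{8n^2}. \tag{4}$$
The formula
$$\alpha_j-\nu_j=\sum_{k>j}\frac2{e^{s_j-s_k}-1}-\sum_{k<j}\frac2{e^{s_k-s_j}-1} \tag{5}$$
shows that $\alpha-\nu$ has nonnegative partial sums and total zero. Hence $\sum_j\alpha_j/\nu_j\le p$, and the choice $\psi_j=1/\nu_j$ has risk at most $R^{\rm mm}$.

Stein's isotonizing algorithm (Lin & Perlman, 1985) first pools each group of indices having nonpositive $\sum\alpha_j$ with the preceding group. It then pools adjacent groups whose estimates $\sum l_j/\sum\alpha_j$ are out of order. Let $R(\Sigma)$ be the risk of the resulting estimator, and define
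$$\rho_{p,n}=\frac{\sup_\Sigma R(\Sigma)-R^{\rm mm}}{R^{\rm ml}-R^{\rm mm}} .$$
The estimator is minimax exactly when $\rho_{p,n}=0$. If $\rho_{p,n}<1$, it has smaller risk than $S/n$ at every $\Sigma$.

## 3. The isotonizing algorithm: basic properties

Let $\theta_1\le\cdots\le\theta_p$ be the isotonic regression of the $\alpha_j/l_j$ with weights $l_j$, and call its level sets blocks. Put
$$\hat\alpha_j=l_j\theta_j=n+\hat b_j,\qquad r_j=\alpha_j-\hat\alpha_j,\qquad D_k=r_1+\cdots+r_k .$$
By the description of isotonic regression as a greatest convex minorant (Robertson et al., 1988, Ch. 1), $D_k\ge0$, with equality at the end of each block. Thus, if $[i_0,i_1]$ is a union of blocks, then for any numbers $f_j$,
$$\sum_{j=i_0}^{i_1}r_jf_j=-\sum_{k=i_0}^{i_1-1}D_k(f_{k+1}-f_k). \tag{6}$$

**Lemma 2.** (i) *Stein's isotonized estimator has $\psi_j=1/\hat\alpha_j$.*

(ii) *For all $l$ and $j$,*
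$$(\sqrt{n+1}-\sqrt p)^2\le\hat\alpha_j\le(\sqrt n+\sqrt p)^2 .$$
*In particular, $|\hat b_j|\le3\sqrt{np}$.*

(iii) *If $n\ge4$, all $\alpha_j\ge n/2$ and all $g_k\ge4/\sqrt n$, then $r=0$.*

Part (ii) says that all the singularities of the raw coefficients are carried by the residual $r$.

## 4. The unbiased estimator of risk of the raw estimator

### 4·1. The case of $p=2$

Let $t=\coth(g_1/2)$. Then $\alpha_1=n+t$ and $\alpha_2=n-t$, and there is no pooling when $t^2\le n$. For the raw estimator, (3) gives
$$F^{\rm St}-R^{\rm mm}=\frac{(t^2-1)(n^2+t^2)}{(n^2-t^2)^2}-\log\frac{n^2-1}{n^2-t^2}.$$
For real data the first term is doubled, and for fixed $t$ the difference is asymptotic to $(t^2-1)/n^2$. For complex data the leading terms cancel, leaving $(t^2-1)(5t^2-1)/(2n^4)$ to leading order.

At $t^2=n$, however, the complex expression is asymptotic to $5/(2n^2)$, whereas $R^{\rm ml}-R^{\rm mm}\sim1/n^2$. The intermediate regime therefore persists in the unbiased estimator of risk, and can disappear only on taking expectations.

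### 4·2. The case of arbitrary $p$

Define the skew-symmetric matrix $Q$ and the numbers $v_j$ by
$$Q_{jk}=\frac1{\sinh\{(s_j-s_k)/2\}}\quad(j\ne k),\qquad v_j=-\partial_j\alpha_j=\frac12\sum_kQ_{jk}^2 .$$
The next lemma is a version of a known property of differentiation matrices, used in the theory of integrable particle systems (Calogero, 2001).

**Lemma 3.** *The eigenvalues of $\operatorname{diag}(b)+Q$ are $m_1,\ldots,m_p$. Consequently*
$$|b|^2=|m|^2+2\sum_jv_j\le p^3+14\sum_kg_k^{-2}. \tag{7}$$

It gives an exact decomposition of the unbiased estimator of risk into nonnegative terms.

**Proposition 1.** *Suppose that all $\alpha_j>0$. Let $K_{jk}=Q_{jk}(\alpha_j\alpha_k)^{-1/2}$, and let $\mu_1,\ldots,\mu_p$ be the eigenvalues of $KK^{\rm T}$. Then*
$$F^{\rm St}-R^{\rm mm}=\frac12\sum_{j<k}Q_{jk}^2\Big(\frac1{\alpha_j}-\frac1{\alpha_k}\Big)^2+\frac12\sum_j\{\mu_j-\log(1+\mu_j)\}. \tag{8}$$
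*For real data the same formula holds with $\sum_jv_j/\alpha_j^2$ added to the right-hand side.*

Rajaratnam & Vincenzi (2016, Lemma 2) evaluated the reduction in $F^{\rm St}$ at infinitely separated eigenvalues. By Proposition 1, no other configuration gives as large a reduction. The additional term for real data accounts for their intermediate regime, and we record its effect on the risk for comparison.

**Corollary 1.** *For real data and fixed $p\ge2$, $\rho_{p,n}\to\infty$ as $n\to\infty$.*

## 5. The risk of the isotonized estimator

### 5·1. A lower bound

Each of the two sums in (8) limits what can be true for complex data. The first rules out minimaxity, and the second gives a rate.

**Theorem 1.** *For complex data, $\rho_{p,n}>0$ for all $n\ge p\ge2$. For each $p\ge2$ there is $c_p>0$ such that $\rho_{p,n}\ge c_p/\log^2n$ for all sufficiently large $n$.*

### 5·2. The case of large $n/p$

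The matching upper bound holds uniformly in the dimension.

**Theorem 2.** *There are absolute constants $C_0$ and $C$ such that, for complex data, $p\ge2$ and $n\ge C_0p$,*
$$\rho_{p,n}\le C/\log^2(n/p).$$

Hence, for fixed $p$, $\sup_\Sigma R(\Sigma)-R^{\rm mm}$ has exact order $(n\log n)^{-2}$.

The proof has three ingredients. Taking the trace of the cube in Lemma 3 gives $\sum_j(b_j^3-6v_jb_j)=0$, and the first ingredient says that this identity is stable under pooling. Its proof uses triangular truncation, in the manner of Matsaev's theorem on Volterra operators (Gohberg & Krein, 1970). Let $H=\sum_j\hat b_j^4$.

**Lemma 4.** *There are $v_j',v_j''\ge0$ such that $v_j\le v_j'+v_j''$, $\sum_jv_j'^2\le36H$ and $\sum_jv_j''\le|r|^2$. Moreover,*
$$\Big|\sum_j(\hat b_j^3-6v_j\hat b_j)\Big|\le C|r|(H+p^5)^{1/2}+9\sqrt{np}\,|r|^2 .$$

Now put
$$\Lambda=\log(n/p),\qquad Z=3\sqrt{np}+\max_j|a_j-n|,\qquad z=C_1\{n(p+\Lambda)\}^{1/2}.$$
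We show in the Appendix that, for a suitable absolute constant $C_1\ge3$ and all $\Lambda\ge1$,
$$E(Z-z)_+^2\le Cp^2/n. \tag{9}$$
The second ingredient bounds the excess risk by terms of fourth order, less a gain from pooling.

**Proposition 2.** *If $n/p$ exceeds an absolute constant, then for all $\Sigma$,*
$$n^2\{R(\Sigma)-R^{\rm mm}\}\le-\frac14E|r|^2+\frac C{n^2}E\big(H+z^2|\hat b|^2\,1_{r\ne0}\big)+\frac{Cp^4}n .$$

The third is an inequality of Hardy type. It says that small gaps cannot be frequent unless the gain from pooling is large.

**Lemma 5.** *For all $\Sigma$,*
$$E\sum_kg_k^{-2}e^{-zg_k}\le\tfrac32E|r|^2+3pE(Z-z)_+^2 .$$

### 5·3. The case of bounded $n/p$

When $n$ and $p$ are comparable, expansions in $\hat b_j/n$ are not available. We compare instead with the best equivariant rule for the given $\Sigma$, which has $\psi_j=1/a_j$; see Yekutieli et al. (2026) for this oracle in the real model.

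**Proposition 3.** *Fix $1<\gamma<\Gamma$. For complex data, $\sup_\Sigma R(\Sigma)\le R^{\rm mm}+o(p)$ as $p\to\infty$, uniformly over $\gamma p\le n\le\Gamma p$.*

By (4), $\rho_{p,n}\to0$ in this range. Theorem 2 gives $\rho_{p,n}\le C/\log^2\Gamma$ for $n\ge\Gamma p$ and $\Gamma\ge C_0$. Since $\Gamma$ may be arbitrarily large, we obtain our main result.

**Theorem 3.** *For complex data and every $\gamma>1$,*
$$\lim_{n\to\infty}\ \max_{2\le p\le n/\gamma}\rho_{p,n}=0 .$$
*In particular, there is $n_0(\gamma)$ such that $R(\Sigma)<R^{\rm ml}$ for every $\Sigma$ whenever $n\ge n_0(\gamma)$ and $2\le p\le n/\gamma$.*

## 6. Discussion

For fixed $p$, the same function of the sample eigenvalues has $\rho_{p,n}\to\infty$ for real data and $\rho_{p,n}\to0$ for complex data. There is a simple heuristic explanation. Near a double eigenvalue, Stein's estimator acts on the traceless part of a $2\times2$ matrix as a positive-part James–Stein rule in $d$ dimensions with constant $d-1$. Here $d=2$ for real data and $d=3$ for complex data. The James–Stein condition $d-1\le2(d-2)$ fails in the first case and holds with equality in the second. Because the complex case is on the boundary, the terms of third and fourth order decide the outcome.

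We have not evaluated $C_0$ or $n_0(\gamma)$, and the proofs would give large values. Whether domination holds for complex data in small samples, or when $p/n\to1$, is not settled here.

## Appendix

We use Ostrowski's theorem repeatedly: $l_j/\lambda_j$ lies between the smallest and largest eigenvalues of $W$ (Horn & Johnson, 2013, § 4.5). We also use the bound
$$\operatorname{pr}\{\|W-nI\|>C(\sqrt{np}+t\sqrt n+t^2)\}\le2e^{-t^2}\qquad(t\ge0), \tag{A1}$$
obtained by applying Vershynin (2018, Theorem 4.6.1) to the $2p$ real and imaginary parts. By equivariance, we may take $\Sigma=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$.

### *Proof of Lemma 1*

With respect to Lebesgue and Haar measure, $(s,U)$ has density (James, 1964)
$$f\propto\prod_jl_j^{n-p+1}\prod_{j<k}(l_j-l_k)^2\exp\Big(-\sum_jw_j\Big),$$
so $\partial_j\log f=\alpha_j-w_j$. Since $g_k^{-1}\le l_k/(l_k-l_{k+1})$, we have $E(|P|g_k^{-2})<\infty$, and both sides of (2) are integrable. With the other variables fixed, $f\phi$ tends to zero at both ends of the range of $s_j$. Integration by parts gives (i).

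The function $G(l)=\log\int\exp(-\sum_jl_ju_j^*\Sigma^{-1}u_j)\,dU$ is symmetric and convex, and $\partial G/\partial l_j=-a_j/l_j$. The partial derivatives of such a function are ordered in the same way as its arguments, which gives (ii). $\square$

### *Proof of Lemma 2*

(i) By (5), the partial sums of $\alpha$ are positive, so $\theta_1>0$. Suppose inductively that each current group in the algorithm lies within a block. By the properties of $D_k$, a group that begins a block has ratio $\sum\alpha_j/\sum l_j$ at least the value of $\theta$ on that block, and a group that ends a block has ratio at most that value. Hence neither kind of pooling crosses a block boundary. At termination the ratios are nondecreasing, so within each block they all equal $\theta$.

(ii) Within a block $\hat\alpha_j$ decreases. For the upper bound it therefore suffices to consider the first index $i_0$ of a block. For $i\ge i_0$, put $x_i=\theta_{i_0}l_i\le\hat\alpha_i$. For $\zeta>x_{i_0}$, put $f_i=(\zeta-x_i)^{-1}$ and $y=\zeta\sum_if_i$, with all sums over indices at least $i_0$. The $f_i$ decrease. Using (6), and dropping the negative terms with $k<i_0$ from (1), we obtain
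$$y-p\le\sum_if_ix_i\le\sum_if_i\alpha_i\le(n-p+1)\sum_if_i+\zeta\sum_{i\ne k}f_if_k\le\frac{(n-p)y+y^2}\zeta .$$
The last step uses $\zeta f_i^2\ge f_i$. By continuity, we can choose $\zeta$ so that $y=p+\sqrt{np}$. Then $\hat\alpha_{i_0}<\zeta\le(\sqrt n+\sqrt p)^2$.

For the lower bound, let $i_1$ be the last index of a block. For $i\le i_1$, put $x_i=\theta_{i_1}l_i\ge\hat\alpha_i$. For $0<\zeta<x_{i_1}$, put $f_i=(x_i-\zeta)^{-1}$ and $y=\zeta\sum_{i\le i_1}f_i$. The $f_i$ now increase, and the same steps give
$$p+y\ge\sum_if_i\alpha_i\ge(n-p+1)\sum_if_i-\zeta\sum_{i\ne k}f_if_k\ge\frac{(n-p+1)y-y^2}\zeta .$$
Choosing $y=\sqrt{(n+1)p}-p$ gives $\hat\alpha_{i_1}>\zeta\ge(\sqrt{n+1}-\sqrt p)^2$.

(iii) Since $\coth$ decreases on each half-line,
$$\alpha_k-\alpha_{k+1}\le2\coth(g_k/2)\le2+4/g_k\le ng_k/2\le\alpha_{k+1}(e^{g_k}-1).$$
Thus the $\alpha_k/l_k$ are already nondecreasing. $\square$

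### *Proofs of Lemma 3, Proposition 1 and Corollary 1*

The operator $2\,d/dx$ has eigenvalues $m_1,\ldots,m_p$ on the span of the functions $e^{m_kx/2}$. Another basis of this space is $P_k(x)=\prod_{i\ne k}\sinh\{(x-s_i)/2\}$. For $j\ne k$,
$$P_k(s_j)=0,\qquad 2P_k'(s_j)=Q_{jk}P_j(s_j),\qquad 2P_k'(s_k)=b_kP_k(s_k).$$
The matrix of the operator in this basis is therefore $\operatorname{diag}(b)+Q$. The trace of its square gives the equality in (7). For the inequality, Jensen's inequality gives $Q_{j,j+h}^2\le4h^{-3}\sum_{k=j}^{j+h-1}g_k^{-2}$. Sum over $j$ and $h$, and use $8\sum_hh^{-2}<14$. This proves Lemma 3.

By (3), $F^{\rm St}-R^{\rm mm}=\sum_j\{v_j/\alpha_j^2+\log(\alpha_j/\nu_j)\}$. By Lemma 3 and the skew-symmetry of $K$,
$$\prod_j\nu_j=\det\{\operatorname{diag}(\alpha)+Q\}=\prod_j\alpha_j\prod_j(1+\mu_j)^{1/2}.$$
Also, $2\sum_jv_j/\alpha_j^2-\sum_j\mu_j=\sum_{j<k}Q_{jk}^2(\alpha_j^{-1}-\alpha_k^{-1})^2$. These identities give (8). For real data the derivative term in $F$ is doubled (Rajaratnam & Vincenzi, 2016, equation (1)). This proves Proposition 1.

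For Corollary 1, fix a real $\Sigma$ with distinct eigenvalues. Let $0\le\chi\le1$ be a smooth function of the gaps, compactly supported in $(0,\infty)^{p-1}$ and equal to one near the population gaps. For large $n$, the rule $\psi_j=\chi/\alpha_j+(1-\chi)/n$ agrees with the isotonized rule outside an event of exponentially small probability. The two losses differ by at most $C(p+\operatorname{tr}W/n)$, and the unbiased estimator of risk of the modified rule is bounded. On the support of $\chi$, the right-hand side of (8) is $O(n^{-4})$. Hence $n^2\{R(\Sigma)-R^{\rm mm}\}$ tends to $\sum_jv_j$ evaluated at the population eigenvalues. This limit is unbounded in $\Sigma$, whereas $n^2(R^{\rm ml}-R^{\rm mm})\to|m|^2/2$. $\square$

### *Proof of Theorem 1*

The functions $1/\hat\alpha_j$ are bounded and locally Lipschitz. On a block $B$,
$$\frac1{\hat\alpha_j}=\frac{\sum_{i\in B}l_i}{l_j\sum_{i\in B}\alpha_i},\qquad -v_j\le\partial_j\sum_{i\in B}\alpha_i\le0\qquad(j\in B).$$
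Thus (3) applies, and $\partial_j(1/\hat\alpha_j)\ge-1/\hat\alpha_j$ almost everywhere. Furthermore,
$$\sum_j\frac{\alpha_j}{\hat\alpha_j}=\sum_j\frac{n-p+1}{\hat\alpha_j}+2\sum_{j<k}\frac{\theta_j^{-1}-\theta_k^{-1}}{l_j-l_k}\ge\sum_j\frac1{\hat\alpha_j}.$$
By Lemma 2(ii), the isotonized estimator therefore satisfies
$$F-R^{\rm mm}\ge-p+\sum_j\log(\hat\alpha_j/\nu_j)\ge-Cp\log n. \tag{A2}$$

First fix $n$ and $p$, and let constants depend on both. Take $\lambda_j=x^j$ with $x\downarrow0$. Let $\mathcal A$ be the event that all $l_{j+1}/l_j\le c_0$. Choose $c_0$ so small that on $\mathcal A$ there is no pooling and all $|\alpha_j-\nu_j|\le1/2$. On $\mathcal A$, the term $(j,k)=(1,2)$ in (8) gives
$$F-R^{\rm mm}\ge c\,l_2/l_1\ge cx/(\|W\|\,\|W^{-1}\|).$$

Let $W'$ be the leading principal submatrix of $W$ of order $p-1$. Interlacing and Ostrowski's theorem give $l_{j+1}/l_j\le x\|W\|\,\|W'^{-1}\|$ for all $j<p$. Each diagonal entry of $W'^{-1}$ is the reciprocal of a gamma variable of shape $n-p+2\ge2$. By Hölder's inequality, $\|W\|\,\|W'^{-1}\|$ has a finite moment of order $3/2$, so $\operatorname{pr}(\mathcal A^c)=O(x^{3/2})$. With (A2), this yields $R(\Sigma)-R^{\rm mm}\ge cx-O(x^{3/2})$, which is positive for small $x$.

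Now fix only $p$, and let constants depend on it. Take $\log(\lambda_j/\lambda_{j+1})=t=A(n^{-1}\log n)^{1/2}$ for all $j$, with $A$ a large constant. By (A1), all gaps lie in $[t/2,3t/2]$ with probability $1-O(n^{-3})$. For large $n$, on this event $n/2\le\alpha_j\le2n$, there is no pooling by Lemma 2(iii), and
$$\max_j\mu_j\ge K_{12}^2\ge c/(n\log n).$$
The second sum in (8), together with (A2), gives
$$R(\Sigma)-R^{\rm mm}\ge c(n\log n)^{-2}-O(n^{-3}\log n).$$
Since $R^{\rm ml}-R^{\rm mm}=O(n^{-2})$, the result follows. $\square$

### *Proof of Lemma 4*

By Lemma 3 there is a real orthonormal basis in which $\operatorname{diag}(b)+Q$ is upper triangular with diagonal $m$. For a symmetric matrix $X$, let $\mathcal TX$ be the unique skew-symmetric matrix such that $X+\mathcal TX$ is upper triangular in this basis. The map $\mathcal T$ is linear, $\|\mathcal TX\|_2\le\|X\|_2$, and $Q=\mathcal T\operatorname{diag}(b)$.

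Put $B=\operatorname{diag}(\hat b)$, $Q_1=\mathcal TB$ and $Q_2=\mathcal T\operatorname{diag}(r)$, so that $Q=Q_1+Q_2$ and $\|Q_2\|_2\le|r|$. Let $\hat m$ be the diagonal of $B$ in the new basis. Its entries are the eigenvalues of $B+Q_1$, and
$$|\hat m-m|\le|r|,\qquad\sum_k\hat m_k^4\le H.$$
Expanding the fourth power, in which the terms odd in $Q_1$ have trace zero, and using Hölder's inequality,
$$H\ge\operatorname{tr}(B+Q_1)^4\ge H-6H^{1/2}\|Q_1\|_4^2+\|Q_1\|_4^4 .$$
Hence $\|Q_1\|_4^4\le36H$. The first assertion follows on taking $v_j'$ and $v_j''$ to be the squared norms of the $j$th rows of $Q_1$ and $Q_2$ in the original basis.

Since $(Q^2)_{jj}=-2v_j$,
$$\sum_j(\hat b_j^3-6v_j\hat b_j)=\operatorname{tr}(B^3+3BQ^2)=\sum_k\hat m_k^3+3\operatorname{tr}\{B(Q_1Q_2+Q_2Q_1+Q_2^2)\}.$$
As $\sum_km_k^3=0$, the first term on the right has modulus at most
$$\tfrac32\sum_k|\hat m_k-m_k|(\hat m_k^2+m_k^2)\le C|r|(H+p^5)^{1/2}.$$
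The second has modulus at most $6\|B\|_4\|Q_1\|_4|r|+3\|B\|\,|r|^2$. Now apply Lemma 2(ii). $\square$

### *Proofs of (9) and Proposition 2*

We have $\max_j|a_j-n|\le E(\|W-nI\|\mid l)$. By (A1), $\|W-nI\|$ is stochastically bounded by $C(\sqrt{np}+\tau\sqrt n+\tau^2)$, where $\operatorname{pr}(\tau>t)\le2e^{-t^2}$. For large $C_1$, Jensen's inequality therefore gives
$$E(Z-z)_+^2\le CE\{(n\tau^2+\tau^4)1_{\tau^2>3\Lambda}\}\le Cne^{-2\Lambda},$$
which is (9).

Let $\epsilon\le1/2$ be a small absolute constant, to be chosen below. In this proof $C$ does not depend on $\epsilon$, while $C_\epsilon$ may. Take $n/p$ so large that $z\le\epsilon n$. Then every $\hat\alpha_j$ lies in $I=[(1-\epsilon)n,(1+\epsilon)n]$.

Let $\psi$ be the continuously differentiable function that equals $1/x$ on $I$ and is affine on either side of $I$. Let $\tilde\alpha_j$ be the point of $I$ nearest to $\alpha_j$, and put $o_j=\alpha_j-\tilde\alpha_j$. Then
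$$\alpha_j\psi(\alpha_j)-1=-o_j^2/\tilde\alpha_j^2,\qquad\partial_j\{\psi(\alpha_j)\}=v_j/\tilde\alpha_j^2 .$$
Taylor's formula gives
$$\frac1{\hat\alpha_j}=\psi(\alpha_j)+\frac{r_j}{\hat\alpha_j^2}-\beta_j,\qquad\beta_j=\int_{\hat\alpha_j}^{\tilde\alpha_j}\frac{2(\alpha_j-x)}{x^3}\,dx,$$
where
$$\frac{r_j^2-o_j^2}{(1+\epsilon)^3n^3}\le\beta_j\le\frac{8\min(r_j^2,\,4\epsilon n|r_j|)}{n^3}. \tag{A3}$$
Substitute this into the first expression in (3), and apply (2) to $\psi(\alpha_j)$. The result is $R(\Sigma)-R^{\rm ml}=E(J_1+J_2+J_3)$, with
$$J_1=-\sum_j\Big(\frac{o_j^2}{\tilde\alpha_j^2}+a_j\beta_j\Big),\qquad J_2=\sum_j\frac{a_jr_j}{\hat\alpha_j^2},\qquad J_3=\sum_j\Big(\frac{v_j}{\tilde\alpha_j^2}+\log\frac{\hat\alpha_j}n\Big).$$

*The term $J_1$.* Since $a_j\ge n-\epsilon n-(Z-z)_+$, (A3) gives
$$n^2J_1\le-(1-C\epsilon)|r|^2+Cp(Z-z)_+^2 . \tag{A4}$$

*The term $J_2$.* If $D_k>0$, then $k$ and $k+1$ lie in one block. Hence $\hat\alpha_k\ge\hat\alpha_{k+1}$ and, by Lemma 1(ii), $a_k/\hat\alpha_k\le a_{k+1}/\hat\alpha_{k+1}$. It follows that
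$$\frac{a_{k+1}}{\hat\alpha_{k+1}^2}-\frac{a_k}{\hat\alpha_k^2}\ge\frac{a_k(\hat\alpha_k-\hat\alpha_{k+1})}{\hat\alpha_k^2\hat\alpha_{k+1}}\ge\frac{1-4Z/n}{n^2}(\hat\alpha_k-\hat\alpha_{k+1}).$$
By (6), $\sum_kD_k(\hat\alpha_k-\hat\alpha_{k+1})=r^{\rm T}\hat b$. A second use of (6) yields
$$n^2J_2\le-(1-4Z/n)\,r^{\rm T}\hat b\le-r^{\rm T}\hat b+\epsilon|r|^2+C_\epsilon n^{-2}Z^2|\hat b|^21_{r\ne0}. \tag{A5}$$

*The term $J_3$.* We use $\sum_j\hat b_j=0$, the inequality $\log(1+x)\le x-x^2/2+x^3/3$, and
$$\tilde\alpha_j^{-2}\le n^{-2}-2\hat b_jn^{-3}+C\hat b_j^2n^{-4}+C\min(|r_j|,2\epsilon n)\,n^{-3}.$$
These give
$$n^2J_3\le\sum_jv_j-\frac{|\hat b|^2}2+\frac1{3n}\sum_j(\hat b_j^3-6v_j\hat b_j)+C\sum_j(v_j'+v_j'')\Big\{\frac{\hat b_j^2}{n^2}+\frac{\min(|r_j|,2\epsilon n)}n\Big\}.$$
By (7), the first two terms sum to $r^{\rm T}\hat b+(|r|^2-|m|^2)/2$. By Lemma 4, the terms containing $v_j'$ contribute at most $C(H/n^2+H^{1/2}|r|/n)$, and those containing $v_j''$ at most $C\epsilon|r|^2$. Bounding the cubic term by the same lemma, we obtain
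$$n^2J_3\le r^{\rm T}\hat b+(\tfrac12+C\epsilon)|r|^2-\tfrac12|m|^2+C_\epsilon n^{-2}(H+p^5). \tag{A6}$$

Add (A4)–(A6). The terms $r^{\rm T}\hat b$ cancel, and we fix $\epsilon$ so that the coefficient of $|r|^2$ is at most $-1/4$. The equality in (4) gives $n^2(R^{\rm ml}-R^{\rm mm})\le|m|^2/2+Cp^5/n^2$. Finally,
$$Z^2|\hat b|^2\le2z^2|\hat b|^2+18np^2(Z-z)_+^2,$$
and (9) bounds the expectations of the terms containing $(Z-z)_+^2$. $\square$

### *Proof of Lemma 5*

Let $\xi=\alpha-a$, so that $|\xi_j|\le|r_j|+Z$. Apply (2) with $j=k$ and $j=k+1$ to $\phi=g_k^{-1}e^{-zg_k}$, and subtract. This gives
$$2E\{\phi(g_k^{-1}+z)\}=E\{\phi(\xi_k-\xi_{k+1})\},$$
and hence
$$2E(\phi/g_k)\le E\big[\phi\{|r_k|+|r_{k+1}|+2(Z-z)_+\}\big].$$
Since $\phi^2\le\phi/g_k$ and $E(\phi/g_k)<\infty$, the Cauchy–Schwarz inequality yields
$$4E(\phi/g_k)\le3E\{r_k^2+r_{k+1}^2+4(Z-z)_+^2\}.$$
Sum over $k$. $\square$

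### *Proof of Theorem 2*

Take $\Lambda$ larger than a suitable absolute constant, and put
$$\eta=\frac\Lambda{2z},\qquad Y=\sum_kg_k^{-2}1_{g_k<\eta},\qquad \Xi=n^{-2}\big(H+z^2|\hat b|^21_{r\ne0}\big).$$
Lemma 5 and (9) give
$$E(Y)\le Ce^{\Lambda/2}(E|r|^2+p^3). \tag{A7}$$
Since $H\le z^2|\hat b|^2$, (7) gives
$$\Xi\le Cn^{-2}z^2(|r|^2+p^3+Y+p\eta^{-2}). \tag{A8}$$
We claim that
$$\Xi\le C\Lambda^2e^{-\Lambda}(|r|^2+p^3+Y)+Cp^3/\Lambda^2 . \tag{A9}$$

If $p\ge\Lambda$, then $z^2\le Cnp$ and $\eta^{-2}\le Cnp/\Lambda^2$, so (A9) follows from (A8).

If $p<\Lambda$ and $Y>0$, then $z^2\le Cn\Lambda$ and $p\eta^{-2}\le\Lambda Y$. Since $1/n\le e^{-\Lambda}$, (A9) again follows from (A8).

If $p<\Lambda$ and $Y=0$, then all gaps are at least $\eta\ge c(\Lambda/n)^{1/2}$. By (7), $|b|^2\le Cpn/\Lambda\le Cn$. Lemma 2(iii) gives $r=0$, so $\Xi\le|b|^4/n^2\le Cp^2/\Lambda^2$. This proves (A9).

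Combining (A7), (A9) and Proposition 2,
$$n^2\{R(\Sigma)-R^{\rm mm}\}\le\big(-\tfrac14+C\Lambda^2e^{-\Lambda/2}\big)E|r|^2+Cp^3/\Lambda^2 .$$
For large $\Lambda$ the first term is nonpositive, and (4) completes the proof. $\square$

### *Proof of Proposition 3*

Constants may depend on $\gamma$ and $\Gamma$, and all bounds are uniform in $\Sigma$. Both $\hat\alpha_j$ and $\nu_j$ lie between $cn$ and $Cn$.

Let $\omega=\|W\|/n+n\|W^{-1}\|$. The smallest eigenvalue of $W$ is below $x$ with probability at most $(nx)^{n-p+1}/\{(n-p+1)!\}^2$. This follows, as in Chen & Dongarra (2005), on bounding $(l_j-l_p)^2$ by $l_j^2$ in the eigenvalue density for $\Sigma=I$. Together with (A1), it shows that each fixed moment of $\omega$ is bounded for large $p$.

*Step 1: reduction to a linear term.* Let
$$y_j=\log(\hat\alpha_j/a_j)=\log\theta_j-\log(a_j/l_j).$$
Since $|\log(a_j/n)|\le E(\omega\mid l)$, the $y_j$ have bounded moments. By (6) and Lemma 1(ii), $r^{\rm T}y\ge0$. The rule $\psi_j=1/a_j$ minimizes the first expression in (3), so its risk is at most $R^{\rm mm}$. Using $x-1-\log x\le(x-1)\log x$ at $x=a_j/\hat\alpha_j$, and writing $\xi=\alpha-a$, we get
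$$R(\Sigma)-R^{\rm mm}\le\frac Cn\,E\sum_j(\hat\alpha_j-a_j)y_j\le\frac Cn\,E(\xi^{\rm T}y). \tag{A10}$$

*Step 2: averages of $\xi$.* By (2) and (7),
$$E\sum_j(a_j-n)b_j=E|b|^2-E\sum_jv_j\ge\tfrac12E|b|^2 .$$
Hence $2E\sum_jv_j\le E|b|^2\le4E\|W-nI\|_2^2=4np^2$. For a fixed set $G$ of indices, apply (2) to $\phi=\sum_{i\in G}(\alpha_i-w_i)$ and sum over $j\in G$. Conditioning on $l$ then gives
$$E\Big(\sum_{j\in G}\xi_j\Big)^2\le E(\phi^2)\le E\sum_{j\in G}(v_j+w_j).$$

Partition $\{1,\ldots,p\}$ into consecutive groups with sizes between $q=\lfloor p^{1/8}\rfloor$ and $2q$, and let a bar denote averaging within groups. The last display gives $E|\xi|^2\le Cp^3$ and $E|\bar\xi|^2\le Cp^3/q$. Now $\xi^{\rm T}y=\bar\xi^{\rm T}y+\xi^{\rm T}(y-\bar y)$, and the first term has expectation $o(p^2)$. By (A10), it suffices to show that $E|y-\bar y|^2=o(p)$. As the third moments of the $y_j$ are bounded, it is enough to prove
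$$E\sum_j|y_j-\bar y_j|=o(p). \tag{A11}$$

*Step 3: crowded indices.* Let $h=\lfloor p^{1/4}\rfloor$, and call $[i,i+h]$ crowded if $\lambda_i/\lambda_{i+h}<p^3$. A minimal family of crowded intervals with the same union covers each index at most twice, so it has at most $2p/h$ members.

The sequence $y$ is a difference of two monotone sequences. Its total variation on a crowded interval is therefore at most $2(s_i-s_{i+h})+C+2E(\omega\mid l)$, which has expectation $O(\log p)$. The groups contained in members of the family thus contribute $O(pq\,h^{-1}\log p)=o(p)$ to (A11).

The groups that straddle an endpoint of a member, or meet the first or last $h$ indices, contain $O(pq/h+h)=o(p)$ indices in all. Every index $j$ in the remaining groups satisfies
$$h<j\le p-h,\qquad\lambda_{j-h}/\lambda_j\ge p^3,\qquad\lambda_j/\lambda_{j+h}\ge p^3 . \tag{A12}$$
It remains to prove that $\hat\alpha_j/\nu_j$ and $a_j/\nu_j$ tend to one in probability, uniformly over such $j$. The moment bound then gives $E|y_j|=o(1)$, and (A11) follows.

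*Step 4: the value of $\hat\alpha_j$ under (A12).* With probability tending to one, $\omega\le p^{1/2}$, and then $l_{j-h}/l_j$ and $l_j/l_{j+h}$ are at least $p^2$. Let $i_0$ be the first index of the block containing $j$. Let $i_1$ be the least index at least $j$ with $g_{i_1}\ge p^{-1/2}$. Then $i_1<j+h$ and $s_j-s_{i_1}\le p^{-1/4}$.

Sum (5) over $[i_0,i_1]$. Pairs within this interval cancel, and pairs with an index below $i_0$ contribute negatively. For each $i$ in the interval, the indices above $i_1$ contribute at most $2hp^{1/2}+C$. Since $D_{i_0-1}=0\le D_{i_1}$,
$$\theta_j\sum_{i=i_0}^{i_1}l_i\le\sum_{i=i_0}^{i_1}\hat\alpha_i\le\sum_{i=i_0}^{i_1}\alpha_i\le\sum_{i=i_0}^{i_1}(\nu_i+Cp^{3/4}).$$
Considering $i>j-h$ and $i\le j-h$ separately shows that $(\nu_i+Cp^{3/4})/l_i\le\{1+o(1)\}\nu_j/l_j$ for all $i\le i_1$. Hence $\hat\alpha_j\le\{1+o(1)\}\nu_j$.

For the reverse inequality, let $i_1$ be the last index of the block, and let $i_0$ be the greatest index at most $j$ with $g_{i_0-1}\ge p^{-1/2}$. The same argument gives $\theta_j\sum l_i\ge\sum(\nu_i-Cp^{3/4})$ over $[i_0,i_1]$. Also, $(\nu_i-Cp^{3/4})/l_i\ge\{1-o(1)\}\nu_j/l_j$ for all $i\ge i_0$. Hence $\hat\alpha_j\ge\{1-o(1)\}\nu_j$.

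*Step 5: the value of $a_j$ under (A12).* Write $W=TT^*$ with $T$ lower triangular. The unit vector $x=l_j^{-1/2}T^*\Sigma^{1/2}u_j$ satisfies $Tx=l_j^{1/2}\Sigma^{-1/2}u_j$, so $w_j=|Tx|^2$.

Since $T^*$ is upper triangular, the coordinates of $x$ with index at least $j+h$ have norm at most $\|T\|(\lambda_{j+h}/l_j)^{1/2}\le\omega p^{-3/2}$. Since $T^{-1}$ is lower triangular, those with index at most $j-h$ have norm at most $\|T^{-1}\|(l_j/\lambda_{j-h})^{1/2}\le\omega p^{-3/2}$.

By Bartlett's decomposition, $T^*T$ has mean $\operatorname{diag}(\nu)$ and entries of variance $O(n)$. Its principal submatrix on $\{i:|i-j|<h\}$ therefore differs from $\nu_jI$ by $O(h\sqrt n)$ in expected Frobenius norm. Consequently
$$E|a_j-\nu_j|\le E|w_j-\nu_j|=O(p^{3/4})=o(n). \qquad\square$$
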